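\documentclass{amsproc}
\usepackage{amsmath}
\usepackage{amsfonts}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Concentration in the Hamming metric]{Concentration of log-concave samples in the Hamming metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X=(X_i)_1^n$ have a log-concave joint density, mean zero and identity covariance. No independence, symmetry or smoothness is assumed. We prove that every measurable statistic $f$ that changes by at most $1$ when a single point of the sample is altered satisfies
\[
\Prob\{|f(X)-\E f(X)|\geq t\}\leq 2\exp(-ct^{3/2}/n),
\]
where $c>0$ is universal. In particular, a typical sample can be moved into any set of probability $e^{-o(\sqrt n)}$ by altering $o(n)$ of its points.

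The exponent is optimal up to a logarithmic factor. The scale $\sqrt n$ of independent samples must be replaced by $n^{2/3+o(1)}$ already for a rotated cube. The proof uses the recently established Kannan-Lov\'asz-Simonovits inequality, from which we derive a bound of optimal order on the Fisher information of $X$ after a small Gaussian perturbation.
\end{abstract}

\maketitle

\section{Introduction}

For $x,y\in\R^n$ let
\[
d(x,y)=|\{i\leq n: x_i\neq y_i\}|
\]
denote the Hamming distance. A measurable function $f:\R^n\to\R$ has \textit{bounded differences} if $|f(x)-f(y)|\leq d(x,y)$ for all $x$ and $y$. The basic example is $n\sup_t|F_n(t)-F(t)|$, where $F_n$ is the empirical distribution function of $(x_i)_1^n$ and $F$ is a fixed distribution function. If $X=(X_i)_1^n$ is an independent sample, then McDiarmid's inequality \cite{McD} states that every $f$ with bounded differences satisfies
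\[
\Prob\{|f(X)-\E f(X)|\geq t\}\leq 2\exp(-2t^2/n).
\]
The starting point of Fresen \cite{Fr} is that the Glivenko-Cantelli theorem does not notice arbitrary changes to $o(n)$ observations. McDiarmid's inequality shows that, for independent observations, this insensitivity is by itself enough to force a law of large numbers. We ask whether that remains so when independence is replaced by convexity.

A random vector is \textit{log-concave} if it has a density $e^{-V}$ with $V:\R^n\to(-\infty,\infty]$ convex, and \textit{isotropic} if it has mean zero and identity covariance. After normalization this class contains the independent log-concave samples of \cite{Fr}. It also contains the coordinates, in any orthonormal basis, of a random point in any isotropic convex body. The Kannan-Lov\'asz-Simonovits (KLS) inequality states that there is a universal constant $\kappa\geq1$ such that
\begin{equation}
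\Var u(X)\leq\kappa^2\,\E|\nabla u(X)|^2 \label{kls}
\end{equation}
for every isotropic log-concave $X$ and every locally Lipschitz $u$. This was proved in 2026; see theorem 1.1 of Bizeul, Klartag and Lehec \cite{BKL}, and also \cite{BK}. It gives concentration in the Euclidean metric. A function with bounded differences, however, need not be continuous anywhere, and (\ref{kls}) alone says nothing about it. In section 5 we exhibit isotropic Lipschitz images of Gaussian measure that have no Hamming concentration at all.

In this paper we show that every isotropic log-concave vector does concentrate in the Hamming metric (see theorem 1), and that the worst-case scale is $n^{2/3}$ up to a logarithm (see theorem 2). Behind this lies the fact that moving every point of the sample by Gaussian noise of size $\varepsilon$ has the same effect, in law, as moving $O(\varepsilon n)$ points and leaving the others untouched (see theorem 3).

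Earlier inequalities of this kind for dependent samples assume contraction or mixing of the conditional distributions, as in \cite{Mar} and \cite{KR}. For log-concave densities whose potential has a Hessian bounded above and below, Hamming concentration can be deduced from the entropy factorization of Ascolani, Lavenant and Zanella \cite{ALZ}. The constant there depends on the condition number, which is infinite for convex bodies. For convex bodies, the work on coordinate hit-and-run in \cite{LV} and \cite{NS} concerns expansion under a change of one coordinate, at rates too small to give concentration. We refer to \cite{BG} for empirical distribution functions under (\ref{kls}), and to \cite{AL} for approximate independence of small groups of coordinates. We know of no earlier bound of order $o(n)$ that covers all functions with bounded differences and all isotropic convex bodies.

Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.

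\begin{theorem}
Let $X$ be an isotropic log-concave random vector in $\R^n$ and let $f:\R^n\to\R$ have bounded differences. Then for all $t>0$,
\[
\Prob\{|f(X)-\E f(X)|\geq t\}\leq 2\exp\left(-\frac{c\,t^{3/2}}{n}\right).
\]
Consequently, if $p\geq1$ and $A$ is a Borel set with $\Prob\{X\in A\}\geq e^{-p}$, then with probability at least $1-e^{-p}$,
\begin{equation}
d(X,A)\leq C(np)^{2/3}. \label{blow}
\end{equation}
\end{theorem}

\begin{theorem}
For all sufficiently large $n$ there exist an isotropic log-concave random vector $X$ in $\R^n$ and a Borel set $A$ with $\Prob\{X\in A\}\geq1/2$ such that for all integers $1\leq k\leq cn$,
\[
\Prob\{d(X,A)>k\}\geq\frac14\exp\left(-\frac{C\,k^{3/2}}{n}\log\frac{en}{k}\right).
\]
Moreover, some rotation of the cube $[-\sqrt3,\sqrt3]^n$ contains two Borel sets, each with at least one fifth of its volume, at Hamming distance at least $c(n/\log n)^{2/3}$ from each other.
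\end{theorem}

The Fisher information of a smooth positive density $\rho$ is $\int|\nabla\rho|^2/\rho$.

\begin{theorem}
Let $X$ be an isotropic log-concave random vector in $\R^n$, let $G$ be an independent standard Gaussian vector and let $\varepsilon>0$. Then

\textup{(i)} the Fisher information of $X+\varepsilon G$ is at most $Cn/\varepsilon$;

\textup{(ii)} there is a coupling $(X',Y')$ of the laws of $X$ and $X+\varepsilon G$ such that $\E\, d(X',Y')\leq C\varepsilon n$.
\end{theorem}

By (\ref{blow}), any set of probability $e^{-o(\sqrt n)}$ can be reached from a typical sample by altering $o(n)$ points. This threshold is exact. Indeed, taking $k$ to be a small multiple of $n$ in theorem 2, we obtain for each $\eta>0$ and all large $n$ a set of probability at least $e^{-\eta\sqrt n}$ whose distance from half of all samples is proportional to $n$.

Theorem 1 requires no symmetry or regularity of the statistic. For example, it applies to any average over $r$-tuples of observations of kernels with values in $[0,1]$, even if the kernel varies with the tuple, and to any countable supremum of such averages. Each of these has standard deviation at most $Crn^{-1/3}$.

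Both parts of theorem 3 have the correct order for the cube $[-\sqrt3,\sqrt3]^n$ when $\varepsilon\leq1$. For a general random vector the Fisher information can be as large as $n/\varepsilon^2$. By de Bruijn's identity, part (i) shows that adding $\varepsilon G$ increases the entropy of $X$ by at most $C\varepsilon n$. At $\varepsilon=1$ this is the entropic form \cite{BM} of the slicing theorem of Klartag and Lehec \cite{KL}, which Ball and Nguyen \cite{BN} had shown to follow from (\ref{kls}). What we need is the linear decay as $\varepsilon\to0$.

The proof of theorem 1 compares $X$ with $X+\varepsilon G$. For log-concave measures, the speed of the heat flow in the Hamming metric is bounded by the Fisher information, so the comparison costs $\varepsilon n$. The fluctuations of $f(X+\varepsilon G)$ are bounded by the square root of the Fisher information, which is of order at most $\sqrt{n/\varepsilon}$. The two terms balance at $\varepsilon=n^{-1/3}$. The central step is therefore theorem 3(i). We prove it by testing the gradient of the potential of $X+\varepsilon G$ against a monotone function of the noise $G$, at an extremal noise level.

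The only recent result that we use is (\ref{kls}), and our constants depend polynomially on $\kappa$. Klartag's earlier bound $\kappa^2\leq C\log n$ \cite{Kl2} would give theorems 1 and 3 up to powers of $\log n$.

\section{Gaussian perturbations}

In sections 2 to 4, $X$ is isotropic and log-concave, and $G,G'$ are standard Gaussian vectors, with $X,G,G'$ independent. We write $\|\cdot\|$ for the Hilbert-Schmidt norm of a matrix or tensor, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\preceq$ for the usual order on symmetric matrices.

For $s>0$ let $Y_s=X+\sqrt s\,G$. Its density $\rho_s=e^{-V_s}$ is smooth and positive, and $V_s$ is convex by Pr\'ekopa's theorem \cite{Pr} that marginals of log-concave functions are log-concave. Let $H_s=\nabla^2V_s$. Differentiating the convolution gives
\begin{equation}
\begin{split}
\nabla V_s(y)&=s^{-1/2}\,\E(G\mid Y_s=y),\\
H_s(y)&=s^{-1}\left(I-\Cov(G\mid Y_s=y)\right),
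\end{split} \label{der}
\end{equation}
and shows that $s^{3/2}\nabla^3V_s(y)$ is the tensor of third central moments of $G$ given $Y_s=y$. In particular
\begin{equation}
0\preceq H_s\preceq s^{-1}I. \label{hess}
\end{equation}
Let $J(s)$ be the Fisher information of $Y_s$. Integration by parts gives
\begin{equation}
J(s)=\E|\nabla V_s(Y_s)|^2=\E\tr H_s(Y_s)\leq \frac ns,\qquad
\E\langle\nabla V_s(Y_s),Y_s\rangle=n. \label{parts}
\end{equation}
We also use the classical identity (see e.g. \cite{Vi})
\begin{equation}
J'(s)=-\E\|H_s(Y_s)\|^2. \label{mck}
\end{equation}
Since $Y_s/\sqrt{1+s}$ is isotropic and log-concave, for $s\leq1$ the vector $Y_s$ satisfies (\ref{kls}) with $2\kappa^2$ in place of $\kappa^2$.

The first lemma exploits the deficit in a Poincar\'e inequality, a device familiar from stability results such as \cite{CF}.

\begin{lemma}
For all $s>0$ and $y\in\R^n$ we have $\|\nabla^3V_s(y)\|^2\leq4s^{-2}\tr H_s(y)$.
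\end{lemma}

\begin{proof}
Let $Z$ have the conditional law of $G$ given $Y_s=y$, translated to have mean zero. Its density is the product of a log-concave function and the standard Gaussian density. By the Brascamp-Lieb inequality \cite{BL}, $\Var u(Z)\leq\E|\nabla u(Z)|^2$ for every polynomial $u$. Hence the form
\[
Q(u,w)=\E\langle\nabla u(Z),\nabla w(Z)\rangle-\Cov(u(Z),w(Z))
\]
is positive semidefinite. Fix $i$, let $T_i=\E Z_iZZ^{\top}$, and take $u(z)=z_i$ and $w(z)=\langle T_iz,z\rangle$. Since $\E Z=0$ and $\Cov Z=I-sH_s(y)\preceq I$,
\[
Q(u,w)=-\|T_i\|^2,\qquad Q(u,u)=s(H_s(y))_{ii},\qquad Q(w,w)\leq4\|T_i\|^2.
\]
The Cauchy-Schwarz inequality for $Q$ gives $\|T_i\|^2\leq4s(H_s(y))_{ii}$. Now sum over $i$ and use $\|\nabla^3V_s(y)\|^2=s^{-3}\sum_i\|T_i\|^2$.
\end{proof}

The next lemma combines two known ideas. A Poincar\'e inequality keeps conditional covariances from being small (see e.g. \cite{KO}). Also, convexity limits the correlation between a log-concave vector and the gradient of its potential, as in the theory of moment measures \cite{CK}.

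\begin{lemma}
Let $b=(1+2\kappa^2)^{-1}$. There is a continuously differentiable map $\phi:\R^n\to\R^n$ with $\E\phi(G)=0$ whose Jacobian matrix $B$ is symmetric and satisfies
\[
0\preceq B\preceq I,\qquad \E B(G)\succeq bI,
\]
and such that for all $s>0$,
\begin{equation}
\E\langle\nabla V_s(X+\sqrt s\,G),\phi(G)\rangle\leq n. \label{cor}
\end{equation}
\end{lemma}

\begin{proof}
Let $a(y)=\E(X\mid Y_1=y)=y-\nabla V_1(y)$. By (\ref{der}) its Jacobian matrix is $M(y)=I-H_1(y)=\Cov(X\mid Y_1=y)$, and $0\preceq M\preceq I$. For any unit vector $\theta$, the Poincar\'e inequality for $Y_1$ gives
\begin{align*}
1=\Var\langle X,\theta\rangle&=\E\langle M(Y_1)\theta,\theta\rangle+\Var\langle a(Y_1),\theta\rangle\\
&\leq\E\langle M(Y_1)\theta,\theta\rangle+2\kappa^2\,\E|M(Y_1)\theta|^2\leq b^{-1}\E\langle M(Y_1)\theta,\theta\rangle.
\end{align*}
For $g\in\R^n$ define $\phi(g)=\E a(X+g)$. Then $B(g)=\E M(X+g)$ has the stated properties and $\E\phi(G)=\E X=0$.

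Two applications of Jensen's inequality show that
\[
\E\psi(\phi(G))\leq\E\psi(a(Y_1))\leq\E\psi(X)
\]
for every convex $\psi$. Taking $\psi(x)=\E V_s(x+\sqrt s\,G')$ and using the convexity of $V_s$, we get
\[
0\geq\E V_s(\phi(G)+\sqrt s\,G')-\E V_s(Y_s)\geq\E\langle\nabla V_s(Y_s),\phi(G)+\sqrt s\,G'-Y_s\rangle.
\]
All terms are integrable by (\ref{hess}). The term involving $G'$ vanishes by independence, and (\ref{cor}) follows from (\ref{parts}).
\end{proof}

We recall two standard Gaussian facts, both of which follow by expansion in Hermite polynomials. For $0\leq r\leq1$ let $G_r=rG+\sqrt{1-r^2}\,G'$. If $u$ and $w$ are Lipschitz functions on $\R^n$, then
\begin{gather}
\Cov(u(G),w(G))=\int_0^1\E\langle\nabla u(G_r),\nabla w(G)\rangle\,dr, \label{g1}\\
\E(u(G_r)-u(G'))^2\leq2\left(1-\sqrt{1-r^2}\right)\E|\nabla u(G)|^2\leq2r^2\,\E|\nabla u(G)|^2. \label{g2}
\end{gather}

\begin{proof}[Proof of theorem 3(i)]
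Let $K=64b^{-3/2}$. We shall show that for all $s>0$,
\begin{equation}
J(s)\leq\frac{Kn}{\sqrt s}. \label{fisher}
\end{equation}
Fix $s_0>0$. By (\ref{parts}), the positive function $\sqrt s\,J(s)$ tends to $0$ at infinity, so it attains its maximum over $[s_0,\infty)$ at some point $s$. It suffices to prove (\ref{fisher}) at this point. The derivative there is at most $0$, which by (\ref{mck}) means that
\begin{equation}
\E\|H_s(Y_s)\|^2\geq\frac{J(s)}{2s}. \label{ext}
\end{equation}

Write $H^{(r)}=H_s(X+\sqrt s\,G_r)$ and $B=B(G)$. Condition on $X$ and apply (\ref{g1}) to each coordinate in (\ref{cor}). Since $\E\phi(G)=0$, this gives
\[
n\geq\sqrt s\int_0^1\E\tr(H^{(r)}B)\,dr.
\]
By (\ref{hess}) we have $H^{(r)}\succeq s(H^{(r)})^2$. As $B\succeq0$, it follows that
\begin{equation}
n\geq s^{3/2}\int_0^1\E\|B^{1/2}H^{(r)}\|^2\,dr. \label{int}
\end{equation}
The matrix $H^{(0)}$ depends only on $X$ and $G'$, so it is independent of $B$. By lemma 2 and (\ref{ext}),
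\[
\E\|B^{1/2}H^{(0)}\|^2\geq b\,\E\|H^{(0)}\|^2\geq\frac{bJ(s)}{2s}.
\]
On the other hand, applying (\ref{g2}) to each entry of the Hessian, conditionally on $X$, and then lemma 1,
\[
\E\|H^{(r)}-H^{(0)}\|^2\leq2r^2s\,\E\|\nabla^3V_s(Y_s)\|^2\leq\frac{8r^2J(s)}{s}.
\]
Since $B\preceq I$, the triangle inequality now shows that for $0\leq r\leq\sqrt b/8$,
\[
\E\|B^{1/2}H^{(r)}\|^2\geq\left(\sqrt{b/2}-\sqrt{b/8}\right)^2\frac{J(s)}{s}=\frac{bJ(s)}{8s}.
\]
Restricting the integral in (\ref{int}) to these values of $r$ gives $n\geq b^{3/2}\sqrt s\,J(s)/64$, which is (\ref{fisher}).
\end{proof}

\section{Smooth distributions}

We first upgrade (\ref{fisher}) from a bound on the mean of $|\nabla V_s(Y_s)|^2$ to a bound on all of its moments. The argument combines infimum convolution with Pr\'ekopa's theorem, in the spirit of Maurey \cite{Mau}.

\begin{lemma}
Let $s>0$, $R_s=s|\nabla V_s(Y_s)|^2$ and $\tau=Kn\sqrt s$. Then $\E e^{R_s/4}\leq e^{\tau/2}$, and for all $p\geq1$,
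\[
\|R_s\|_p\leq2\tau+4p\min\{1,\tau^{1/p}\}.
\]
\end{lemma}

\begin{proof}
Write $V=V_s$, and for $t>0$ define
\[
U_t(y)=\inf_{x\in\R^n}\left\{V(x)+\frac{|x-y|^2}{2t}\right\},\qquad Z(t)=\int_{\R^n}e^{-U_t(y)}dy.
\]
By (\ref{hess}), the quantity $V(x)-V(y)-\langle\nabla V(y),x-y\rangle$ lies between $0$ and $|x-y|^2/(2s)$. Hence
\begin{equation}
\frac{st}{2(s+t)}|\nabla V|^2\leq V-U_t\leq\frac t2|\nabla V|^2. \label{env}
\end{equation}
Since $e^{-V}$ is integrable and log-concave, $V(y)\geq\alpha|y|-\beta$ for some $\alpha,\beta>0$. Therefore $U_t(y)\geq\alpha|y|-\beta-\alpha^2t/2$, and $Z(t)$ is finite. As $|\nabla V|$ grows at most linearly, (\ref{env}) and dominated convergence give
\[
0\leq\frac{Z(t)-1}{t}\leq\frac12\int|\nabla V|^2e^{-U_t}\longrightarrow\frac{J(s)}2\qquad(t\to0).
\]
The function $U_t(y)$ is jointly convex in $(t,y)$, so $\log Z$ is concave by Pr\'ekopa's theorem. It follows that $\log Z(s)\leq sJ(s)/2\leq\tau/2$. By (\ref{env}) with $t=s$ we have $\E e^{R_s/4}\leq Z(s)$, which proves the first assertion.

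For $x\geq0$ we have $1+(x/p)^p\leq(1+x/p)^p\leq e^x$, that is, $x^p\leq p^p(e^x-1)$. Taking $x=(R_s/4-\tau/2)_+$ gives $\|R_s\|_p\leq2\tau+4p$. If $\tau\leq1$, taking $x=R_s/4$ gives $\E R_s^p\leq(4p)^p(e^{\tau/2}-1)\leq(4p)^p\tau$.
\end{proof}

Let $F$ and $\omega$ be bounded measurable functions on $\R^n$. We say that $\omega$ \textit{controls} $F$ if, for every $x$ and every line through $x$ parallel to a coordinate axis, the oscillation of $F$ on that line is at most $\omega(x)$. If $g$ has bounded differences, then it is bounded. If moreover $g\geq p\geq q\geq1$, the oscillation of $g^q$ on such a line is at most $q(g(x)+1)^{q-1}$, so that
\begin{equation}
eq\,g^{q-1}\ \text{ controls }\ g^q. \label{pow}
\end{equation}

The next lemma is our substitute for the Efron-Stein inequality. Its proof follows the duality method based on Bochner's formula that is used in \cite{CFM} and \cite{Kl1}.

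\begin{lemma}
If $0<s\leq1$ and $\omega$ controls $F$, then
\[
\Var F(Y_s)\leq C\,\E\left[\omega(Y_s)^2\left(n+|\nabla V_s(Y_s)|^2\right)\right].
\]
\end{lemma}

\begin{proof}
Write $V=V_s$. All expectations and norms refer to the measure $e^{-V}dx$. For $u\in C_c^\infty(\R^n)$ let $L_iu=\partial_{ii}u-\partial_iV\,\partial_iu$ and $Lu=\sum_iL_iu$. Bochner's formula states that
\[
\E(Lu)^2=\E\|\nabla^2u\|^2+\E\langle H_s\nabla u,\nabla u\rangle\geq\E\|\nabla^2u\|^2.
\]
From $\E|\nabla u|^2=-\E(u-\E u)Lu$ and the Poincar\'e inequality we also get $\E|\nabla u|^2\leq2\kappa^2\,\E(Lu)^2$.

The function $e^{-V}L_iu=\partial_i(e^{-V}\partial_iu)$ has integral zero on every line parallel to $e_i$. On each such line we may therefore subtract a constant from $F$, and Fubini's theorem gives $|\E FL_iu|\leq\E\,\omega|L_iu|$. Summing over $i$,
\begin{align*}
|\E FLu|&\leq\E\,\omega\left(\sqrt n\,\|\nabla^2u\|+|\nabla V||\nabla u|\right)\\
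&\leq\left(\sqrt n\,\|\omega\|_2+\sqrt2\,\kappa\,\big\|\omega|\nabla V|\big\|_2\right)\|Lu\|_2.
\end{align*}
The lemma follows because the functions $Lu$ are dense among the mean zero functions in $L^2$ (see \cite{CFM}). Indeed, if $w\in L^2$ is orthogonal to all of them, then $w$ is smooth and $Lw=0$ by elliptic regularity. Hence $\E|\nabla(\zeta w)|^2=\E w^2|\nabla\zeta|^2$ for all $\zeta\in C_c^\infty(\R^n)$. Letting $\zeta$ run through cutoff functions with $\sup|\nabla\zeta|\to0$ shows that $w$ is constant.
\end{proof}

\begin{lemma}
Let $f$ have bounded differences, let $0<\varepsilon\leq1$ and let $m$ be a median of $f(X+\varepsilon G)$. Then for all $p\geq2$,
\[
\|f(X+\varepsilon G)-m\|_p\leq\frac{Cp}{\varepsilon}\sqrt{\varepsilon n+p}.
\]
\end{lemma}

\begin{proof}
Let $s=\varepsilon^2$, and evaluate all functions at $Y_s$. Put $g=p+(f-m)_+$, $F=g^{p/2}$ and $W=n+|\nabla V_s|^2$. The function $F-p^{p/2}$ vanishes with probability at least $1/2$, so its second moment is at most $2\Var F$. By (\ref{pow}) and lemma 4, and since $g\geq p$ and $W\geq1$,
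\[
\E g^p\leq2p^p+4\Var F\leq Cp^2\,\E g^{p-2}W\leq Cp^2\|g\|_p^{p-2}\|W\|_{p/2}.
\]
By lemma 3, $\|W\|_{p/2}\leq C(\varepsilon n+p)/\varepsilon^2$. This gives the required bound for $\|g\|_p$, and hence for $\|(f-m)_+\|_p$. Now repeat the argument with $-f$.
\end{proof}

\section{The general case}

It remains to remove the noise. The following lemma is the point at which log-concavity converts small changes in all coordinates into arbitrary changes in a few.

\begin{lemma}
If $\omega$ controls $F$, then $\E F(Y_s)\to\E F(X)$ as $s\to0$, and for all $s>0$,
\[
\left|\frac{d}{ds}\E F(Y_s)\right|\leq\frac12\,\E\left[\omega(Y_s)|\nabla V_s(Y_s)|^2\right].
\]
\end{lemma}

\begin{proof}
The first assertion holds because $\rho_s$ converges in $L^1$ to the density of $X$. By the heat equation, the derivative equals $\frac12\sum_i\int F\,\partial_{ii}\rho_s$. Since $V_s$ is convex,
\[
\partial_{ii}\rho_s=\left((\partial_iV_s)^2-\partial_{ii}V_s\right)\rho_s\leq(\partial_iV_s)^2\rho_s.
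\]
On almost every line $\ell$ parallel to $e_i$ we have $\int_\ell\partial_{ii}\rho_s=0$, and hence
\[
\left|\int_\ell F\,\partial_{ii}\rho_s\right|\leq\left(\sup_\ell F-\inf_\ell F\right)\int_\ell(\partial_{ii}\rho_s)_+\leq\int_\ell\omega\,(\partial_iV_s)^2\rho_s.
\]
Integrate over these lines and sum over $i$.
\end{proof}

\begin{lemma}
Let $p\geq1$ and let $g\geq p$ have bounded differences. Then for all $\varepsilon>0$,
\[
\|g(X)\|_p\leq\|g(X+\varepsilon G)\|_p+C(\varepsilon n+p^2).
\]
\end{lemma}

\begin{proof}
Apply lemma 6 to $F=g^p$. By (\ref{pow}) and H\"older's inequality,
\[
\left|\frac d{ds}\E g(Y_s)^p\right|\leq\frac{ep}{2s}\,\|g(Y_s)\|_p^{p-1}\|R_s\|_p.
\]
Thus the derivative of $\|g(Y_s)\|_p$ is at most $e\|R_s\|_p/(2s)$ in absolute value. By lemma 3 and the substitution $\tau=Kn\sqrt s$,
\begin{align*}
\int_0^{\varepsilon^2}\|R_s\|_p\,\frac{ds}s&\leq2\int_0^{K\varepsilon n}\left(2\tau+4p\min\{1,\tau^{1/p}\}\right)\frac{d\tau}\tau\\
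&\leq4K\varepsilon n+8p^2+8p\log_+(K\varepsilon n).
\end{align*}
The lemma follows since $p\log_+x\leq p\sqrt x\leq p^2+x$.
\end{proof}

\begin{proof}[Proof of theorem 1]
We claim that for all $p\geq2$,
\begin{equation}
\|f(X)-\E f(X)\|_p\leq C(np)^{2/3}. \label{mom}
\end{equation}
The oscillation of $f$ on $\R^n$ is at most $n$, so we may assume that $p\leq\sqrt n$. Let $\varepsilon=(p^2/n)^{1/3}\leq1$. Then
\[
p\leq p^2\leq\varepsilon n=p\sqrt{n/\varepsilon}=(np)^{2/3}.
\]
Let $m$ be a median of $f(X+\varepsilon G)$. Lemma 7 with $g=p+|f-m|$, followed by lemma 5, gives
\[
\|f(X)-m\|_p\leq p+\frac{Cp}\varepsilon\sqrt{\varepsilon n+p}+C(\varepsilon n+p^2)\leq C(np)^{2/3}.
\]
Replacing $m$ by the mean at most doubles the left side, and (\ref{mom}) follows.

By Markov's inequality, $|f(X)-\E f(X)|\geq eC(np)^{2/3}$ with probability at most $e^{-p}$. This proves the tail bound for $t\geq eC(2n)^{2/3}$. For smaller $t$ the bound is trivial once $c$ is small enough.

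For the second assertion take $f=d(\cdot,A)$. This function has bounded differences; it is Lebesgue measurable because projections of Borel sets are. It vanishes with probability at least $e^{-p}$, so the tail bound forces $\E f(X)\leq C(np)^{2/3}$. A second application of the tail bound gives (\ref{blow}).
\end{proof}

\begin{proof}[Proof of theorem 3(ii)]
If $f$ has bounded differences, then lemma 6 with $\omega=1$ and (\ref{fisher}) give
\[
|\E f(X)-\E f(X+\varepsilon G)|\leq\frac12\int_0^{\varepsilon^2}J(s)\,ds\leq K\varepsilon n.
\]
The cost $d$ is bounded and lower semicontinuous. By Kantorovich duality, the minimum of $\E\,d(X',Y')$ over couplings is therefore attained. It equals the supremum of $\E u(X)-\E w(X+\varepsilon G)$ over bounded continuous $u,w$ with $u(x)-w(y)\leq d(x,y)$. For such a pair let $f(x)=\inf_y\{w(y)+d(x,y)\}$. This function is upper semicontinuous, has bounded differences and satisfies $u\leq f\leq w$. The supremum is thus at most $K\varepsilon n$.
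\end{proof}

\section{Examples}

A typical point of a cube lies close to many facets. After a random rotation, these facets block every sparse displacement that is not very short. This is the mechanism behind theorem 2. The uniformity over sparse vectors comes from the usual net argument for restricted isometries.

\begin{proof}[Proof of theorem 2]
Let $z=(z_j)_1^n$ have i.i.d. coordinates that are either standard exponential or uniform on $[0,\sqrt{12}]$. In both cases $z_j\geq0$, $\Var z_j=1$ and $\Prob\{z_j\leq t\}\geq t/4$ for $0\leq t\leq1$. Let $\theta=n^{-1/2}(1,\ldots,1)$ and let $P$ be the orthogonal projection onto $\theta^\perp$. Independently of $z$, choose $U$ uniformly among the orthogonal matrices with $U\theta=e_n$.

Let $D$ be a large universal constant, and for $1\leq k\leq cn$ put
\[
m=m_k=\lceil Dk\log(en/k)\rceil.
\]
We take $c$ so small that $m\leq n/32$. By Chernoff's inequality, with probability at least $1-e^{-m/4}$ there are at least $m$ indices $j<n$ with $z_j\leq16m/n$. Let $N$ consist of the first $m$ of them, and condition on $z$. For a vector $v$ we write $v_N$ for its restriction to $N$ and $v^-$ for its negative part.

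If $v$ is a fixed unit vector in $\theta^\perp$, then $Uv$ is distributed as $\gamma/|\gamma|$, where $\gamma$ is standard Gaussian in $e_n^\perp$. By Bernstein's inequality, with probability at least $1-C_1e^{-c_1m}$ we have
\[
|\gamma_N|^2\leq2m,\qquad|\gamma_N^-|^2\geq m/4,\qquad n/2\leq|\gamma|^2\leq2n,
\]
where $c_1$ and $C_1$ do not depend on $D$. In that case
\begin{equation}
|(Uv)_N|\leq2\sqrt{m/n},\qquad|(Uv)_N^-|\geq\tfrac13\sqrt{m/n}. \label{net}
\end{equation}
For each set $S$ of $k$ coordinates, take a $(1/20)$-net with at most $41^k$ points in the unit sphere of $P\R^S$. If $D$ is large, then (\ref{net}) holds at all of these at most $(41en/k)^k$ points with probability at least $1-C_1e^{-c_1m/2}$. On this event the map $v\mapsto(Uv)_N$ has norm at most $3\sqrt{m/n}$ on each $P\R^S$. Since $1/3-3/20>1/6$, every $u\in\R^n$ with at most $k$ nonzero coordinates then satisfies
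\begin{equation}
|(UPu)_N^-|\geq\tfrac16\sqrt{m/n}\,|Pu|. \label{rip}
\end{equation}

Let $\Omega$ be the event that, for every $1\leq k\leq cn$, the set $N$ exists and (\ref{rip}) holds. As $m_k\geq Dk$, it has probability at least $3/4$ when $D$ is large. By Fubini's theorem we may fix $U$ so that this remains true. The event $\Omega$ then depends only on $z_1,\ldots,z_{n-1}$.

Define $X=U^{\top}(z-\E z)$, which is isotropic and log-concave, and note that $\langle X,\theta\rangle=z_n-\E z_n$. Choose $q$ with $\Prob\{z_n\leq q\}=3/4$, and let $A$ be the set of values of $X$ on $\Omega\cap\{z_n\leq q\}$. Then $\Prob\{X\in A\}\geq9/16$.

Suppose that $x\in A$, that $y$ belongs to the support of $X$ and that $d(x,y)\leq k$. Let $u=y-x$, and let $N$ be the set of indices associated with $x$ and $k$. The coordinates of $Uy+\E z$ are non-negative, so for $j\in N$ we have $(UPu)_j=(Uu)_j\geq-16m/n$. By (\ref{rip}), $|Pu|\leq96m/\sqrt n$. Since $u$ has at most $k$ nonzero coordinates, $|\langle u,\theta\rangle|\leq\sqrt{k/n}\,|u|$, and in particular $|u|\leq2|Pu|$. Hence $|\langle u,\theta\rangle|\leq192\,m\sqrt k/n$, and we conclude that
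\[
\Prob\{d(X,A)>k\}\geq\Prob\left\{z_n>q+\frac{Ck^{3/2}}n\log\frac{en}k\right\}.
\]
In the exponential case this is the first assertion. In the uniform case the half-space on the right has probability at least $1/5$ for $k=\lfloor c(n/\log n)^{2/3}\rfloor$, which gives the second.
\end{proof}

We do not know whether the logarithm in theorem 2 can be removed.

Finally, log-concavity in theorem 1 cannot be replaced by (\ref{kls}), nor by a logarithmic Sobolev inequality. Let $n=2m$, and let $U$ be an $m\times m$ orthogonal matrix all of whose square submatrices are invertible; almost every orthogonal matrix has this property. Define $\Psi:\R^m\to\R^n$ by
\[
\Psi(z)=\left(z,\ \left(\frac{|(Uz)_j|-\sqrt{2/\pi}}{\sqrt{1-2/\pi}}\right)_{j=1}^m\right).
\]
The image of standard Gaussian measure under $\Psi$ is isotropic. Since $\Psi$ is $2$-Lipschitz, it satisfies both inequalities with universal constants.

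Suppose that $z'-z$ has support $S$ with $|S|=k\geq1$, and that $|(Uz')_j|=|(Uz)_j|$ for all $j$ in a set $T$ of size $k+1$. For $j\in T$, the number $(U(z'-z))_j$ is either $0$ or $-2(Uz)_j$. These numbers are not all zero, because the submatrix $U_{T,S}$ has rank $k$. The columns of $U_{T,S}$ are orthogonal to a vector $w\in\R^T$ with no zero entries, which depends only on $S$ and $T$. Hence $\sum_{j\in T'}w_j(Uz)_j=0$ for some nonempty $T'\subset T$, and this confines $z$ to finitely many hyperplanes. Outside these hyperplanes we therefore have
\[
d(\Psi(z),\Psi(z'))\geq k+(m-k)=n/2
\]
for all $z'\neq z$. Splitting according to the sign of $z_1$ gives two sets of probability $1/2$ at Hamming distance at least $n/2$.

\end{document}
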